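# A Short Proof That Van der Pol Oscillators Track Steady-State Droop Control on Finite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha, Dörfler, Johnson, and Dhople showed that inverters emulating Van der Pol oscillators reproduce suitably tuned droop laws up to $\mathcal O(\varepsilon)$, where $\varepsilon=\sqrt{L/C}$. The result assumes steady-state operation, a bound on the loading, and an $\mathcal O(\varepsilon)$ initial mismatch. We give a short proof that uses neither an averaged system nor an averaging theorem. In the frame that rotates with the droop waveform, the mismatch is driven by a periodic signal whose mean is cancelled by the droop laws, and Gronwall's inequality finishes the argument. The proof applies on horizons $t^*$ with $t^*/C$ bounded, a restriction that cannot be dropped. It needs only a Lipschitz-type condition on the network, which holds for the resistive networks of the original work and for exponentially stable linear networks. We also give a brief proof of the companion result that the averaged dynamics converge to the set of equilibria in resistive networks with current sources.

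## I. Introduction

The inverters of an islanded microgrid must settle on a frequency and a voltage profile using local measurements. Under *droop control* [2], each inverter sets its amplitude and frequency as affine functions of its average output powers. Under *virtual oscillator control* (VOC) [3], each inverter integrates the equations of a nonlinear $LC$ circuit driven by its instantaneous output current. Sinha, Dörfler, Johnson, and Dhople [1] connected the two designs. Their main theorem identifies droop coefficients for which the two controllers produce the same steady-state waveforms up to $\mathcal O(\sqrt{L/C})$.

Our main contribution is a direct proof of this theorem [1, Theorem 1]. We retain its coefficients, loading bound, initial conditions, and conclusion. We also spell out two conventions that its statement leaves implicit: the network responds to voltages in a Lipschitz manner, and $t^*/C$ stays bounded in the limit. The proof consists of one exact differential equation, the mean of one periodic function, and one application of Gronwall's inequality.

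As a complement, we treat the convergence theorem for the averaged dynamics in resistive networks [1, Theorem 2]. Here we keep the ideas of [1] and shorten their execution by using Cartesian coordinates.

The closest earlier argument is the proof in [1]. It first passes to an averaged system through the averaging theorem [4, Theorem 10.4]. It then identifies the average powers in that system by integrations by parts, and compares the phases and amplitudes with droop control through separate perturbation arguments. Averaged models also underlie the related treatments [5]–[7]. The averaging theorem itself has an elementary proof due to Besjes [8]; see [9, Sec. 2.8] and [10]. That route still needs a lemma on oscillatory integrals along a moving trajectory, and it leaves the comparison with droop control to be done.

We borrow the Gronwall estimate from that literature, and our first-harmonic calculation is the classical one [11], used also in [1]. The simplification comes from taking the droop waveform itself as the reference. The oscillatory term is then exactly periodic, so Besjes' lemma is unnecessary. Its mean contains the droop powers by definition, so nothing remains to be identified or compared.

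Section II fixes the notation and the network model. Section III proves the correspondence, Section IV treats convergence, and Section V concludes. The Appendix covers other readings of "steady state."

## II. Notation and Preliminaries

### A. Signals and Conventions

The virtual inductance $L$ and capacitance $C$ determine
$$\omega=1/\sqrt{LC},\qquad \varepsilon=\sqrt{L/C},\qquad \tau=\omega t,$$
so that $\varepsilon\tau=t/C$. A dot denotes $d/d\tau$. We write $\mathrm j=\sqrt{-1}$, $\|\cdot\|$ for the maximum norm, and $\langle\cdot\rangle$ for the mean of a periodic function over its period. Constants in $\mathcal O(\cdot)$ do not depend on $L$, $C$, or time.

Inverter $k\in\{1,\dots,N\}$ has amplitude $r_k$, continuous phase $\phi_k=\tau+\theta_k$, and output current $i_k$. We set $z_k=r_ke^{\mathrm j\phi_k}$. The terminal voltage is $v_k=\operatorname{Re}z_k$, and the instantaneous active and reactive powers are the real and imaginary parts of $z_ki_k$. Plain symbols refer to the microgrid under VOC, and barred symbols to the microgrid under droop control.

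### B. Network Model

The two microgrids have the same lines and loads. We use this only through the following condition.

**(N)** There are $\rho,\gamma>0$, independent of $\varepsilon$, such that for as long as $\|z-\bar z\|\le\rho$, the VOC solution can be continued and
$$\int_0^\tau\|i-\bar i\|\,ds\le\gamma\Big(1+\int_0^\tau\|z-\bar z\|\,ds\Big).\tag{1}$$

The network model of [1, Sec. IV-A] consists of resistors and current sources:
$$i=Gv+\operatorname{Re}(\iota e^{\mathrm j\tau}),\qquad G=G^{\mathrm T}\in\mathbb R^{N\times N},\quad \iota\in\mathbb C^N.\tag{2}$$
It satisfies (N) because $i-\bar i=G(v-\bar v)$. So does any continuous law $i=\mathcal I(\tau,z)$ that is uniformly Lipschitz in $z$ within a fixed distance of $\bar z$. The averaging theorem invoked in [1] already requires such regularity.

Line dynamics are also allowed. Let $\dot\xi=A\xi+Bv+f_1(\tau)$ and $i=M\xi+Gv+f_2(\tau)$, with fixed matrices, $A$ Hurwitz, continuous sources $f_1,f_2$, and bounded initial states. Then (1) follows from variation of constants and $\int_0^\infty\|e^{As}\|\,ds<\infty$.

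## III. Correspondence between the Two Controllers

### A. Droop Control

The droop laws are
$$\frac{d\bar\theta_k}{dt}=n_k(\bar Q_k-Q_k^{\rm set}),\qquad \bar r_k-r_k^{\rm set}=m_k(P_k^{\rm set}-\bar P_k),\tag{3}$$
where $\bar P_k$ and $\bar Q_k$ are the average powers. In a *steady state*, the amplitudes and frequencies are constant, each current $\bar i_k=\mathcal O(1)$ has the period of $\bar z_k$, and $\bar P_k+\mathrm j\bar Q_k=\langle\bar z_k\bar i_k\rangle$. The frequency may differ from $\omega$, and the currents may contain harmonics.

### B. The Van der Pol Controller

Fix $\alpha,\beta>0$ and current gains $\kappa_k>0$, and let $g(v)=v-\beta v^3/3$. With $x_k=r_k\sin\phi_k$, the oscillator [1, Eq. (9)] is $\dot x_k=v_k$, $\dot v_k=-x_k+\varepsilon F_k$. Equivalently,
$$\dot z_k=\mathrm jz_k+\varepsilon F_k,\qquad F_k:=\alpha g(v_k)-\kappa_ki_k.\tag{4}$$

Since $\langle\cos^2\rangle=1/2$, $\langle\cos^4\rangle=3/8$, and odd functions have zero mean, for $r>0$ we have
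$$\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm j\phi}\alpha g(r\cos\phi)\,d\phi=\frac{\kappa_k}{r}\Pi_k(r),\qquad \Pi_k(r):=\frac{\alpha}{2\kappa_k}\Big(r^2-\frac\beta4r^4\Big).\tag{5}$$
The function $\Pi_k$ is the power–voltage characteristic of the oscillator. If $0<\kappa_kP<\alpha/(2\beta)$, then $\Pi_k(r)=P$ has two positive roots, both simple. These are the equilibrium amplitudes of [1, Eq. (24)]. The larger one is used in [1], and our proof applies to either.

### C. The Correspondence Theorem

Let $e_r=\bar r-r$ and $e_\theta=\bar\theta-\theta$.

**Theorem 1 (Correspondence; [1, Theorem 1]).** *Let two microgrids satisfying (N) be controlled by (3) and (4), respectively, and fix $T>0$. Assume:*

- *(A1) The droop-controlled microgrid is in steady state on $[0,t^*]$, where $t^*/C\le T$.*
- *(A2) The steady-state powers $P_{k,\rm eq}$ of the oscillators satisfy $0<\kappa_kP_{k,\rm eq}<\alpha/(2\beta)$, and $a_k>0$ solves $\Pi_k(a_k)=P_{k,\rm eq}$.*
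- *(A3) The oscillators start at their steady-state amplitudes, $r_k(0)=a_k+\mathcal O(\varepsilon)$, and $e_r(0)$ and $e_\theta(0)$ are $\mathcal O(\varepsilon)$.*

*Choose $r_k^{\rm set}=a_k$, $P_k^{\rm set}=P_{k,\rm eq}$, $Q_k^{\rm set}=0$, and*
$$n_k=\frac{\kappa_k}{Ca_k^2},\qquad m_k=-\frac1{\Pi_k'(a_k)}=-\frac{\kappa_k}{\alpha\big(a_k-\frac\beta2a_k^3\big)}.\tag{6}$$
*Then there is $\varepsilon^*>0$ such that, for $0<\varepsilon<\varepsilon^*$, the VOC solution exists on $[0,t^*]$ and*
$$e_r(t)=\mathcal O(\varepsilon),\qquad e_\theta(t)=\mathcal O(\varepsilon)\qquad\text{uniformly on }[0,t^*].$$

Any fixed horizon $t^*$ is admissible, whether $\varepsilon\to0$ with $C$, $L$, or $\omega$ held fixed. For fixed $\omega$, horizons of order $1/\varepsilon$ are admissible as well. The powers $P_{k,\rm eq}$ are fixed, or range over a compact subset of the interval in (A2).

In [1], the oscillators are assumed to be in steady state throughout. Assumption (A3) asks only for the consequence of this at $t=0$ (see Appendix A). The assumption in [1] that the averaged system has a solution is not needed.

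*Proof.* We work on $0\le\tau\le\omega t^*$, where $\varepsilon\tau\le T$. By (A3), the constant droop amplitudes satisfy $\bar r_k=a_k+\mathcal O(\varepsilon)$.

*1) The mismatch in the droop frame.* By (3) and (6), $\dot{\bar\phi}_k=1+\varepsilon\nu_k$, where $\nu_k:=\kappa_k\bar Q_k/a_k^2=\mathcal O(1)$. Define
$$w_k:=e^{-\mathrm j\bar\phi_k}(z_k-\bar z_k)=r_ke^{-\mathrm je_{\theta,k}}-\bar r_k.\tag{7}$$
Then $\|w\|=\|z-\bar z\|$, and $w(0)=\mathcal O(\varepsilon)$ by (A3). Put $\bar F_k:=\alpha g(\bar v_k)-\kappa_k\bar i_k$. Differentiating $w_k=e^{-\mathrm j\bar\phi_k}z_k-\bar r_k$ and using (4) gives the exact equation
$$\dot w_k=\varepsilon\Big(-\mathrm j\nu_kw_k+e^{-\mathrm j\bar\phi_k}(F_k-\bar F_k)+p_k\Big),\qquad p_k:=e^{-\mathrm j\bar\phi_k}\bar F_k-\mathrm j\nu_k\bar r_k.\tag{8}$$

*2) The droop laws cancel the mean forcing.* The forcing $p_k$ involves only the droop steady state. It is therefore bounded and periodic, with period $2\pi/(1+\varepsilon\nu_k)=\mathcal O(1)$. By the definition of the average powers, $\langle e^{-\mathrm j\bar\phi_k}\bar i_k\rangle=(\bar P_k-\mathrm j\bar Q_k)/\bar r_k$. Together with (5), this gives
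$$\langle p_k\rangle=\frac{\kappa_k}{\bar r_k}\left[\Pi_k(\bar r_k)-\bar P_k+\mathrm j\bar Q_k\Big(1-\frac{\bar r_k^2}{a_k^2}\Big)\right].\tag{9}$$
The voltage droop law reads $\bar P_k=\Pi_k(a_k)+\Pi_k'(a_k)(\bar r_k-a_k)$, which is the tangent to $\Pi_k$ at $a_k$. Hence the real part of (9) is $\mathcal O(\varepsilon^2)$, while the imaginary part is $\mathcal O(\varepsilon)$. Splitting $[0,\tau]$ into whole periods and a remainder yields
$$\int_0^\tau p_k\,ds=\tau\langle p_k\rangle+\mathcal O(1)=\mathcal O(1).\tag{10}$$

*3) Gronwall's inequality.* Let $\rho_0=\frac12\min\{\rho,a_1,\dots,a_N\}$. For as long as $\|w\|\le\rho_0$, inequality (1) holds and the voltages lie in a fixed bounded interval, on which $g$ is Lipschitz. Integrating (8) and using (1) and (10), we obtain
$$\|w(\tau)\|\le c\varepsilon+c\varepsilon\int_0^\tau\|w\|\,ds,$$
with $c$ independent of $\varepsilon$. Gronwall's inequality gives $\|w(\tau)\|\le c\varepsilon e^{c\varepsilon\tau}\le c\varepsilon e^{cT}$. For small $\varepsilon$ this is less than $\rho_0$. Thus $\|w\|$ never reaches $\rho_0$, and the solution and the bound extend to the whole horizon.

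By (7), $|e_{r,k}|\le|w_k|$. Moreover, $r_ke^{-\mathrm je_{\theta,k}}=\bar r_k+w_k$ stays in the right half-plane. Since $e_{\theta,k}$ is continuous and starts near zero, $|e_{\theta,k}|\le\arcsin(|w_k|/\bar r_k)=\mathcal O(\varepsilon)$. ∎

**Remark 1 (Role of the voltage slope).** Drop the requirement $r_k(0)=a_k+\mathcal O(\varepsilon)$ and let $\delta=\|\bar r-a\|$. By (9), $\langle p_k\rangle=\mathcal O(\delta^2+\delta\|\bar Q\|)$. For small $\varepsilon$ and $\delta$, the same proof therefore gives
$$\|e_r\|+\|e_\theta\|=\mathcal O\big(\varepsilon+\delta^2+\delta\|\bar Q\|\big).$$
Any fixed nonzero $m_k$ would suffice for Theorem 1. The value in (6) is the only one that makes the real part of (9) quadratic in $\bar r_k-a_k$. □

**Remark 2 (Sharpness).** Consider one inverter feeding a conductance $G$ with $0<\kappa G<\alpha/2$, and put $b=\alpha-\kappa G$ and $a^2=4b/(\alpha\beta)$. The droop steady state $\bar r=a$ has $\bar Q=0$, so its frequency is exactly $\omega$. System (4) is a free Van der Pol oscillator with parameter $\varepsilon b$, whose limit cycle has frequency $\omega\big(1-\varepsilon^2b^2/16+\mathcal O(\varepsilon^4)\big)$ [12]. To leading order, $e_\theta$ therefore drifts by $\varepsilon b^2t/(16C)$. Hence the order $\varepsilon$ in Theorem 1 cannot be improved, and the bound on $t^*/C$ cannot be removed. □

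## IV. Convergence of the Averaged Dynamics

The second result of [1] concerns the following averaged model on the network (2):
$$C\frac{d\hat r_k}{dt}=\frac{\kappa_k}{\hat r_k}\big(\Pi_k(\hat r_k)-\hat P_k\big),\qquad C\frac{d\hat\theta_k}{dt}=\frac{\kappa_k\hat Q_k}{\hat r_k^2}.$$
Here $V_k=\hat r_ke^{\mathrm j\hat\theta_k}$, $I=GV+\iota$, and $\hat P_k+\mathrm j\hat Q_k=\frac12V_kI_k^*$, where a star on a complex quantity denotes its conjugate transpose. In terms of $V$, the model is the polynomial system
$$2C\frac{dV_k}{dt}=\alpha\Big(1-\frac\beta4|V_k|^2\Big)V_k-\kappa_k(GV+\iota)_k.\tag{11}$$
Define
$$r^{\rm oc}=\frac2{\sqrt\beta},\qquad b_k=\alpha-\kappa_kG_{kk},\qquad d_k=\kappa_k\Big(|\iota_k|+r^{\rm oc}\sum_{\ell\ne k}|G_{k\ell}|\Big).$$

**Theorem 2 (Convergence; cf. [1, Theorem 2]).** *Every solution of (11) exists for all $t\ge0$ and approaches the set of equilibria. Suppose in addition that, for every $k$, we have $\hat r_k(t)\le r^{\rm oc}$ for all $t\ge0$ and*
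$$16b_k^3\ge27\alpha\beta d_k^2,\qquad \hat r_k(0)\ge r_k^{\rm low}:=\sqrt{\frac{4b_k}{3\alpha\beta}}.\tag{12}$$
*Then $\hat r_k(t)\ge r_k^{\rm low}$ for all $k$ and all $t\ge0$.*

The additional hypotheses are those of [1], where the cubic coefficient equals $\alpha\beta/3$. They are needed only for the lower bound. The gradient structure and the barrier $r_k^{\rm low}$ come from [1], and a related energy function for Stuart–Landau networks appears in [13]. The weights $1/\kappa_k$ below correct the potential printed in the arXiv version of [1], whose gradient has the coupling factor $\kappa_k+\kappa_\ell$ in place of $\kappa_k$.

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$ and let
$$H(V)=\sum_k\frac\alpha{\kappa_k}\Big(\frac\beta{16}|V_k|^4-\frac12|V_k|^2\Big)+\frac12V^*GV+\operatorname{Re}(\iota^*V).$$
Since $G$ is symmetric, (11) reads $2C\,dV_k/dt=-\kappa_k\nabla_{V_k}H$. Hence $2C\,dH/dt=-\sum_k\kappa_k|\nabla_{V_k}H|^2\le0$. The quartic terms make the sublevel sets of $H$ compact, so solutions are bounded and exist for all $t\ge0$. By LaSalle's principle [4, Theorem 4.4], they approach the set where $dH/dt=0$, which is the set of equilibria.

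For the lower bound we may assume $r_k^{\rm low}>0$. While $\hat r_k>0$, the radial part of (11) gives
$$2C\frac{d\hat r_k}{dt}\ge h_k(\hat r_k),\qquad h_k(y):=b_ky-\frac{\alpha\beta}4y^3-d_k.$$
By (12), $h_k(r_k^{\rm low})=\frac23b_kr_k^{\rm low}-d_k\ge0$. The solution of $2C\,dy/dt=h_k(y)$ starting at $r_k^{\rm low}$ is therefore nondecreasing, and scalar comparison gives $\hat r_k\ge y\ge r_k^{\rm low}$. In particular, $\hat r_k$ never vanishes. ∎

## V. Concluding Remarks

Both droop coefficients can be read from (9). The voltage slope cancels its real part to first order, and the frequency slope cancels its imaginary part at the operating amplitude. The proof of Theorem 1 uses $g$ only through local Lipschitz continuity and its first harmonic (5), which suggests treating deadzone oscillators in the same way. Large load transients lie outside the scope of the theorem.

## Appendix

Neither part of this appendix is used in the proofs above. They show that the correspondence also holds under a strict reading of "steady state" for VOC and under a loose one for droop control.

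### A. A Periodic VOC Solution Has the Amplitude Required in (A3)

Suppose that $z$ and $i$ are $\mathcal O(1)$ and periodic with period $2\pi+\mathcal O(\varepsilon)$, and that $\langle v_ki_k\rangle=P_{k,\rm eq}+\mathcal O(\varepsilon)$. By (4), $e^{-\mathrm j\tau}z_k$ has derivative $\mathcal O(\varepsilon)$, so $v_k=r_k(0)\cos(\tau+\theta_k(0))+\mathcal O(\varepsilon)$ over one period. Also, $\frac d{d\tau}|z_k|^2=2\varepsilon v_kF_k$ has zero mean. With (5), these facts give
$$\Pi_k(r_k(0))=P_{k,\rm eq}+\mathcal O(\varepsilon).$$
The roots of $\Pi_k=P_{k,\rm eq}$ are nonzero and simple by (A2). Hence $r_k(0)=a_k+\mathcal O(\varepsilon)$, where $a_k$ is the root on whose branch the inverter operates.

### B. Quasi-Stationary Droop Solutions

Exact periodicity of the droop solution can be dispensed with. Let $D_k=\bar z_k\bar i_k-\bar P_k-\mathrm j\bar Q_k$ be the power ripple. In place of the steady state in (A1), assume on the horizon that
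$$\bar r_k(\tau)=a_k+\mathcal O(\varepsilon),\qquad \bar i_k,\ \bar Q_k=\mathcal O(1),\qquad \int_0^\tau D_k\,ds=\mathcal O(1).$$
The last condition holds, by Fubini's theorem, if the powers are moving one-cycle averages of bounded signals. It also holds for the phasor powers of Section IV. There $D_k=\frac12V_kI_ke^{2\mathrm j\tau}$, and $V_kI_k$ varies by $\mathcal O(\varepsilon)$ over each of $\mathcal O(1/\varepsilon)$ cycles.

Put $w_k=e^{-\mathrm j\bar\phi_k}z_k-a_k$, which differs from (7) by $\mathcal O(\varepsilon)$. Then (8) holds with $p_k=e^{-\mathrm j\bar\phi_k}\bar F_k-\mathrm j\nu_k(\tau)a_k$. The voltage droop law gives $\bar P_k=P_{k,\rm eq}+\mathcal O(\varepsilon)$, and the terms in $\bar Q_k$ cancel, leaving
$$p_k=q_k(\bar\phi_k)-\frac{\kappa_k}{a_k}D_k^*+\mathcal O(\varepsilon),\qquad q_k(\phi):=e^{-\mathrm j\phi}\alpha g(a_k\cos\phi)-\frac{\kappa_k}{a_k}P_{k,\rm eq}.$$
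By (5), $q_k$ has zero mean and hence a bounded primitive. Since $\dot{\bar\phi}_k=1+\mathcal O(\varepsilon)$, it follows that $\int_0^\tau p_k\,ds=\mathcal O(1+\varepsilon\tau)=\mathcal O(1)$. Part 3 of the proof of Theorem 1 now applies, with additional terms of size $\mathcal O(\varepsilon)$.
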